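# The capacity of learning multiple languages in groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Jain and Kinber, a learner sees one text for the union of $n$ languages. It must divide these languages into at least $m$ groups and find a grammar for each group. We ask how much larger a learnable class can be for small $m$ than for $m=n$, when the languages are drawn from a universe of $t$ words. We show that coarse classification gains little. For every $m\ge2$ and large $t$, the largest learnable class has between $2^{\Omega(t/n^2)}$ and $2^{O(t\log n/n^2)}$ members. Thus the classical upper bound for superimposed codes holds, up to the constant in the exponent, even if the learner has only to split its input in two. For languages of $w$ words and odd $n\ge3$, we determine the degree of growth in $t$ asymptotically: it is $(2/(n+1)+o(1))w$ for every $m\ge2$. On the other hand, when $w$ is small relative to $n$, coarse classification can gain a power of $t$.

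*Keywords:* Computational learning theory; Learning in the limit; Learning multiple languages; Superimposed codes

## 1. Introduction

This paper concerns learners whose data come from several languages at once. Think of a visitor to a town where $n$ dialects with overlapping vocabularies are spoken. The visitor may try to compile a dictionary for each dialect. A more modest aim is to divide the dialects into two groups, in any convenient way, and compile a dictionary for each group. One would expect the modest aim to be attainable for a much richer collection of possible dialects.

Our goal is to measure this advantage. If the language of each dialect is a subset of a fixed universe of $t$ words, how many languages can a class contain while unions of $n$ of them remain learnable in $m$ groups?

We use the criteria $[m,n]\mathbf{MultEx}$ and $[m,n]\mathbf{MultBc}$ of Jain and Kinber [11], which are based on Gold's learning in the limit [10]. Versions of the extreme cases $m=1$ and $m=n$ were studied by Jain, Ng and Tay [12]. Jain and Kinber showed that each decrease of $m$ makes more classes learnable. Their separating classes are obtained by diagonalization and consist of disjoint languages, so the obstacle is computational. Over a finite universe, the only obstacle is the information lost in forming a union. We call the exponential growth rate of the largest learnable class the *capacity* $C(m,n)$.

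The closest earlier work on this quantity belongs to the theory of superimposed codes [13]. Trivially $C(1,n)=1$. Learnability with $m=n$ means that different sets of $n$ languages have different unions. Results on cover-free families [4,5,8,17] and cancellative families [9] then give
$$\Omega(1/n^2)\le C(n,n)\le O(\log n/n^2).$$
As far as we know, this logarithmic gap is still open. Several relaxations of complete decoding raise the rate to order $1/n$. This happens if the decoder must name only one member of the union (Alon and Asodi [1]), or any fixed fraction less than one of its members (Alon and Hod [2]). It also happens if only disjoint collections must have different unions (Zhang [19]). This suggests that $C(2,n)$ should be of order at least $1/n$.

Our main result shows that it is not. For all $2\le m\le n$,
$$\frac{\log e}{e(n+1)^2}\le C(m,n)\le(32+o(1))\frac{\log n}{n^2}$$
(**Theorem 12** and **Corollary 13**). The lower bound is classical, and the upper bound is new. So describing two groups exactly is far more restrictive than naming 99% of the individual languages. We do not close the logarithmic gap. However, for languages of a fixed large size $w$ and odd $n$, we obtain asymptotically matching bounds, and they do not depend on $m\ge2$ (**Theorem 15**). This extends to coarse classification, up to a lower order term in the exponent, a bound of Shangguan and Tamo [18] for cancellative families. Finally, we show that for small languages coarse classification does help (**Theorem 16**).

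The classical proofs find two small collections with the same union and pad both to size $n$. This does not defeat a coarse learner, which can output the padding as one of its groups. We need an ambiguous union of *exactly* $n$ languages in which every language takes part. The main tool for finding one is Proposition 9, which produces irredundant covers of a prescribed size.

## 2. Notations and preliminaries

$N$ is the set of natural numbers, and $[t]=\{1,\dots,t\}$. We write $|S|$ for cardinality and $\triangle$ for symmetric difference. The union of the members of a class $\mathcal S$ is $\bigcup\mathcal S$. An *$n$-subclass* is a subclass with exactly $n$ members. Logarithms are binary, and $h$ is the binary entropy function. For $0\le\delta\le1/2$, the set $[t]$ has at most $2^{h(\delta)t}$ subsets of size at most $\delta t$.

$W_i\subseteq N$ is the language generated by grammar $i$ in a fixed acceptable numbering. Elements of languages are called words or points. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. A *learner* computably maps initial segments of texts to conjectures. Here a conjecture is a finite set of grammars.

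**Definition 1** ([11]). Let $1\le m\le n$. A conjecture $\{i_1,\dots,i_k\}$ is *$m$-correct* for a class $\mathcal S$ iff $k\ge m$ and $\mathcal S$ has a partition into non-empty groups $\mathcal S_1,\dots,\mathcal S_k$ with $W_{i_j}=\bigcup\mathcal S_j$ for all $j$.

(a) $\mathcal L\in[m,n]\mathbf{MultBc}$ iff there is a learner such that, for every $n$-subclass $\mathcal S$ of $\mathcal L$ and every text for $\bigcup\mathcal S$, all but finitely many of its conjectures are $m$-correct for $\mathcal S$.

(b) $\mathcal L\in[m,n]\mathbf{MultEx}$ iff some such learner also converges to a single conjecture on each of these texts.

We also need some notions about set systems. Let $E$ be a finite set. A *down-set* is a family $\mathcal E$ of subsets of $E$ that is closed under taking subsets. Let $\mu_p$ be the distribution of a random set $P\subseteq E$ containing each point independently with probability $p$. For this distribution, the *influence* of $y\in E$ is
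$$\mathrm{Inf}_y(\mathcal E)=\Pr\big[P\setminus\{y\}\in\mathcal E\text{ and }P\cup\{y\}\notin\mathcal E\big].$$
We use the following known facts.

**Proposition 2.** (a) (Margulis and Russo; see [16, Chapter 8].) *Every down-set $\mathcal E$ satisfies $\frac{d}{dp}\mu_p(\mathcal E)=-\sum_y\mathrm{Inf}_y(\mathcal E)$.*

(b) (Friedgut [6]; see also [16, Chapter 10].) *For all $\zeta,\Lambda,\xi>0$ there is an integer $s(\zeta,\Lambda,\xi)\ge1$ with the following property. Suppose $\zeta\le p\le1-\zeta$, and $\mathcal E$ is a down-set with $\sum_y\mathrm{Inf}_y(\mathcal E)\le\Lambda$. Then there are a set $J$ of size at most $s(\zeta,\Lambda,\xi)$ and a family $\mathcal A$ such that $\mu_p(\mathcal E\triangle\mathcal A)\le\xi$ and membership of $P$ in $\mathcal A$ depends only on $P\cap J$.*

(c) (Loomis and Whitney [15].) *Let $r\ge2$, and let $(x_1,\dots,x_r)$ be uniform in $E^r$. If, for each $i$, the event $B_i$ is determined by the coordinates other than $x_i$, then $\Pr[\bigcap_iB_i]\le\prod_i\Pr[B_i]^{1/(r-1)}$.*

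## 3. Learning in groups over a finite universe

We now define the quantity to be studied.

**Definition 3.** $F_{m,n}(t)$ is the largest size of a class of subsets of $[t]$ that belongs to $[m,n]\mathbf{MultBc}$. The *capacity* is
$$C(m,n)=\limsup_{t\to\infty}\frac{\log F_{m,n}(t)}{t}.$$

A class of subsets of $[t]$ is learnable iff, for each $U\subseteq[t]$, a single conjecture is $m$-correct for all $n$-subclasses with union $U$. For necessity, take a sufficiently late conjecture on a text for $U$. For sufficiency, the learner looks up the set of words seen so far in a finite table. Hence using $\mathbf{MultEx}$, or allowing non-computable learners, gives the same $F_{m,n}(t)$.

The lower bound is the standard random construction of cover-free families (see [4,5]).

**Proposition 4.** *For $1\le m\le n$, $C(m,n)\ge C(n,n)\ge\dfrac{\log e}{e(n+1)^2}$.*

**Proof.** Choose $M>n$ subsets of $[t]$ independently according to $\mu_{1/(n+1)}$. A given one is covered by $n$ given others with probability at most $\exp(-t/(e(n+1)))$. If $M^{n+1}<\exp(t/(e(n+1)))$, then for some outcome no set is covered by $n$ others. Each $n$-subclass then consists of exactly the members contained in its union. ■

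For upper bounds, we use only the following consequence of learnability.

**Definition 5.** A pair $(A,B)$ *splits* $\mathcal S$ iff $\mathcal S$ has a partition into a non-empty $A$-group with union $A$ and a non-empty $B$-group with union $B$. A class is *$n$-splittable* iff any two of its $n$-subclasses with the same union are split by a common pair.

For $m\ge2$, every class in $[m,n]\mathbf{MultBc}$ is $n$-splittable. Indeed, a sufficiently late conjecture $\{i_1,\dots,i_k\}$ on a text for the common union is correct for both subclasses. Take $A=W_{i_1}$ and $B=W_{i_2}\cup\dots\cup W_{i_k}$.

Our first technical proposition describes an ambiguity that prevents even a division into two groups.

**Proposition 6.** *Suppose $L$, $L'$ and the members of two disjoint classes $\mathcal K,\mathcal K'$ are, in total, $n+1$ distinct members of $\mathcal L$. Suppose further that*

(i) *$L\triangle L'\subseteq\bigcup(\mathcal K\cup\mathcal K')$;*

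(ii) *each $K\in\mathcal K\cup\mathcal K'$ has a point $x_K$ lying in no other member of $\mathcal K\cup\mathcal K'$, where $x_K\in L\setminus L'$ for $K\in\mathcal K$, and $x_K\in L'\setminus L$ for $K\in\mathcal K'$;*

(iii) *$L\not\subseteq\bigcup\mathcal K$.*

*Then $\mathcal L$ is not $n$-splittable.*

**Proof.** By (i), the $n$-subclasses $\mathcal S=\mathcal K\cup\mathcal K'\cup\{L\}$ and $\mathcal S'=\mathcal K\cup\mathcal K'\cup\{L'\}$ have the same union. Suppose $(A,B)$ splits both, with $L$ in the $A$-group of $\mathcal S$. For each $K$, one of $\mathcal S,\mathcal S'$ has only one member containing $x_K$. So $x_K$ belongs to exactly one of $A,B$.

Since $L\subseteq A$, we have $x_K\notin B$ for all $K\in\mathcal K$. The $B$-group of $\mathcal S$ therefore contains some $K\in\mathcal K'$. Its point $x_K$ lies in $L'$ and not in $A$, so $L'$ is in the $B$-group of $\mathcal S'$. Consequently $x_K\notin A$ for all $K\in\mathcal K'$. Thus the $A$-group of $\mathcal S'$ is contained in $\mathcal K$, and $L\subseteq A\subseteq\bigcup\mathcal K$. This contradicts (iii). ■

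Next we show that erasing the words of fewer than $n$ languages cannot make many members of a splittable class look alike.

**Proposition 7.** *Let $\mathcal L$ be an $n$-splittable class of subsets of $[t]$, and let $\lambda=2n(t+1)^{2n}$. Suppose $0\le a<n$ and $R_1,\dots,R_a\in\mathcal L$. If all members of $\mathcal G\subseteq\mathcal L$ agree outside $R_1\cup\dots\cup R_a$, then $|\mathcal G|\le\lambda^a$.*

**Proof.** We use induction on $a$, the case $a=0$ being trivial. Suppose $a\ge1$ and $|\mathcal G|>\lambda^a$. Let $U_i=R_i\setminus\bigcup_{j\ne i}R_j$. There is a subclass $\mathcal G'\subseteq\mathcal G$ on which each of the numbers $|L\cap U_i|$ is constant, with
$$|\mathcal G'|\ge|\mathcal G|/(t+1)^a\ge2nt^a\lambda^{a-1}.$$

Members of $\mathcal G'$ that agree on $U_i$ agree outside $\bigcup_{j\ne i}R_j$. By induction, each $L\in\mathcal G'$ agrees on some $U_i$ with at most $a\lambda^{a-1}\le|\mathcal G'|/2$ members of $\mathcal G'$. For every other $L'\in\mathcal G'$, equality of sizes gives points $u_i\in U_i\cap(L\setminus L')$ for all $i\in[a]$. One tuple $(u_1,\dots,u_a)$ serves for at least $|\mathcal G'|^2/(2t^a)\ge n|\mathcal G'|$ ordered pairs $(L,L')$. So at least $n$ members of $\mathcal G'$ contain all the $u_i$, and at least $n$ contain none.

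The $R_i$ are distinct, as the $U_i$ are non-empty. Extend $\{R_1,\dots,R_a\}$ to an $n$-subclass $\mathcal S_1$ using members of the first kind, and to an $n$-subclass $\mathcal S_0$ using members of the second kind. These have the same union, so some $(A,B)$ splits both.

Only one member of $\mathcal S_0$ contains $u_i$, so $u_i\notin A\cap B$. Some member of $\mathcal S_1$ contains all the $u_i$, so we may assume that all of them lie in $A$ and none in $B$. But every member of $\mathcal S_1$ contains some $u_i$. Hence the $B$-group of $\mathcal S_1$ is empty, a contradiction. ■

Erasing the words of a few languages does make many other languages small. Reductions of this kind are used for cover-free families in [8,17].

**Proposition 8.** *Let $\mathcal C_1,\dots,\mathcal C_r$ be non-empty classes of subsets of $[t]$. There are $j\in[r]$ and $K_i\in\mathcal C_i$, for $i\ne j$, such that at least $|\mathcal C_j|/r$ members of $\mathcal C_j$ have at most $t/r$ points outside $\bigcup_{i\ne j}K_i$.*

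**Proof.** Choose all $K_i\in\mathcal C_i$ uniformly and independently. The $r$ sets $K_j\setminus\bigcup_{i\ne j}K_i$ are disjoint. So, for some $j$, the $j$th has size at most $t/r$ with probability at least $1/r$. Fix the other $K_i$ so that the conditional probability is still at least $1/r$. ■

We now come to the main tool. Suppose every small subset of $E$ lies in a set that misses a fixed fraction of $E$. Then $E$ can be covered by a prescribed number of these sets, with none of them redundant. The complements of such a cover form what is called a simplex in extremal set theory. The combination of parts (a) and (b) of Proposition 2 follows Dinur and Safra [3], and related methods were applied to simplices by Keller and Lifshitz [14].

**Proposition 9.** *Let $2\le q\le r$ and $0<\eta\le1/4$, and let $E$ be a finite set that is sufficiently large in terms of $r$ and $\eta$. Call $P\subseteq E$ small if $|P|\le(1/q+\eta)|E|$. Suppose each small $P$ is assigned a set $H(P)\subseteq E\setminus P$ with $|H(P)|\ge\eta|E|$.*

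*Then $E$ is a disjoint union of sets $Z_1,\dots,Z_q,J_1,\dots,J_r$, and there are points $x_i\in J_i$, with the following property. For all $j\in[q]$ and $I\subseteq[r]$, some small $P$ satisfies*
$$Z_j\cup\bigcup_{i\in I}J_i\subseteq P\qquad\text{and}\qquad\{x_i\mid i\notin I\}\subseteq H(P).$$

**Proof.** We fix constants that depend only on $r$ and $\eta$:
$$\alpha=\frac{\eta^r}{4},\qquad\beta=\frac1{r2^{r+2}},\qquad\kappa=\frac{2^{r+1}}\eta,\qquad\zeta=\frac1{2r},$$
$$\ell=2^r\,s(\zeta,\,3\kappa/\alpha,\,\alpha\beta/2),\qquad\tau=\beta\zeta^\ell/\ell.$$
Choose $\gamma>0$ so small that $(\kappa/\tau)(3\gamma/\tau)^{1/(r-1)}\le\alpha/3$.

For $X=(x_1,\dots,x_r)\in E^r$ and $I\subseteq[r]$, let $\mathcal D_{X,I}$ consist of all subsets of those small $P$ for which $\{x_i\mid i\notin I\}\subseteq H(P)$. This down-set contains $\mathcal D_{X,\emptyset}$ and does not depend on the $x_i$ with $i\in I$. With $X$ uniform in $E^r$, put
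$$\Phi(Y,p)=\sum_{I\subseteq[r]}\mathbb E_X\,\mu_p\big(\{P\mid P\cup Y\in\mathcal D_{X,I}\}\big).$$
Choose $Y\subseteq E$ and $p\in[1/q,1]$ to minimize
$$\Phi(Y,p)+\gamma|Y|+\kappa(p-1/q).$$
Since $0\le\Phi\le2^r$, comparison with $(\emptyset,1/q)$ gives
$$|Y|\le2^r/\gamma\qquad\text{and}\qquad p\le1/q+\eta/2\le5/8.\tag{1}$$
In particular, $\zeta\le p\le1-\zeta$. All influences below are taken at this $p$. Define
$$\mathcal E_{X,I}=\{P\mid P\cup Y\in\mathcal D_{X,I}\},\qquad f_y(X)=\sum_{I\subseteq[r]}\mathrm{Inf}_y(\mathcal E_{X,I}).$$
Adding $y$ to $Y$ decreases $\Phi$ by $(1-p)\mathbb E_Xf_y(X)$. By Proposition 2(a), the derivative of $\Phi$ in $p$ is $-\sum_y\mathbb E_Xf_y(X)$. Minimality and (1) therefore give
$$\mathbb E_Xf_y(X)\le3\gamma\ \text{ for all }y,\qquad\sum_y\mathbb E_Xf_y(X)\le\kappa.\tag{2}$$

**Claim 10.** *Some $X\in E^r$ has the following three properties.*

(A) *$\mu_p(\mathcal E_{X,I})\ge\alpha$ for all $I$.*

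(B) *$\sum_yf_y(X)\le3\kappa/\alpha$.*

(C) *For each $y\in E$ there is an index $i(y)\in[r]$ such that $\mathrm{Inf}_y(\mathcal E_{X,I})<\tau$ whenever $i(y)\in I$.*

**Proof.** Let $X$ be uniform, and let $P$ be drawn independently from $\mu_p$. Since $E$ is large, (1) and Chebyshev's inequality show that $P\cup Y$ is small with probability at least $1/2$. In that case, all coordinates of $X$ lie in $H(P\cup Y)$ with probability at least $\eta^r$. Thus $\mathbb E_X\mu_p(\mathcal E_{X,\emptyset})\ge2\alpha$, and (A) holds with probability at least $\alpha$.

By (2) and Markov's inequality, (B) fails with probability at most $\alpha/3$.

Let $B_{y,i}$ be the event that $\mathrm{Inf}_y(\mathcal E_{X,I})\ge\tau$ for some $I$ containing $i$. It does not depend on $x_i$, and its probability is at most $b_y=\mathbb E_Xf_y(X)/\tau$. If (C) fails, then $\bigcap_iB_{y,i}$ occurs for some $y$. By Proposition 2(c) and (2), this has probability at most
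$$\sum_yb_y^{\,r/(r-1)}\le\frac\kappa\tau\Big(\frac{3\gamma}\tau\Big)^{1/(r-1)}\le\frac\alpha3.$$
So all three properties hold with positive probability. □

Fix such an $X$, and write $\mathcal E_I$ for $\mathcal E_{X,I}$. By (B), Proposition 2(b) applies to each of these $2^r$ down-sets. We obtain one set $J$ with $|J|\le\ell$, and families $\mathcal A_I$ depending only on $P\cap J$, such that $\mu_p(\mathcal E_I\triangle\mathcal A_I)\le\alpha\beta/2$. For $S\subseteq J$, let
$$g_I(S)=\Pr_{P\sim\mu_p}\big[(P\setminus J)\cup S\notin\mathcal E_I\big].$$
This function is non-decreasing in $S$. By (A), $\mu_p(\mathcal A_I)\ge\alpha/2$, so $\Pr[P\notin\mathcal E_I\mid P\in\mathcal A_I]\le\beta$. This conditional probability is a weighted average of values of $g_I$. Hence $g_I(\emptyset)\le\beta$.

For $y\in J\setminus S$, the event $P\cap(J\setminus\{y\})=S$ has probability at least $\zeta^\ell$. Therefore
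$$g_I(S\cup\{y\})-g_I(S)\le\zeta^{-\ell}\,\mathrm{Inf}_y(\mathcal E_I).$$
Put $J_i=\{y\in J\mid i(y)=i\}$ and $J_I=\bigcup_{i\in I}J_i$. Adding the points of $J_I$ one at a time and using (C), we get
$$g_I(J_I)\le\beta+\ell\zeta^{-\ell}\tau=2\beta.$$

Now place each point of $E\setminus J$ in one of $Z_1,\dots,Z_q$, uniformly and independently. Since $1/q\le p$ and $\mathcal E_I$ is a down-set, $\Pr[Z_j\cup J_I\notin\mathcal E_I]\le2\beta$. As $q2^r\cdot2\beta<1$, some outcome has $Z_j\cup J_I\in\mathcal E_I\subseteq\mathcal D_{X,I}$ for all $j$ and $I$. This gives the required small sets.

Finally, take $I=[r]\setminus\{i\}$. Since $H(P)$ is disjoint from $P$, the point $x_i$ lies outside $J_I$ and outside every $Z_j$. So $x_i\in J_i$. ■

The next proposition applies this to a large class of languages. The device of discarding members that contain a rare subset comes from the study of cover-free families [5,8].

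**Proposition 11.** *Let $r\ge2$, $0<\delta<1/2$ and $\rho>h(\delta)$, and let $t$ be sufficiently large. Let $V\subseteq[t]$, and let $\mathcal G$ be a class of at least $2^{\rho t}$ subsets of $[t]$. Suppose the sets $G\setminus V$, for $G\in\mathcal G$, are distinct and have size at most $r\delta t$.*

*Then there are $L\in\mathcal G$, points $x_1,\dots,x_r\in L\setminus V$, and subclasses $\mathcal C_1,\dots,\mathcal C_r$ of $\mathcal G$, each of size at least $2^{-\rho t}|\mathcal G|$, such that every choice of $K_j\in\mathcal C_j$ satisfies*
$$L\subseteq V\cup K_1\cup\dots\cup K_r,\qquad x_i\in K_j\iff i=j.$$

**Proof.** Choose $0<\eta\le1/4$ with $\delta+\eta\le1/2$ and $h(\delta+\eta)+2h(2\eta)<\rho$. Put
$$N_1=2^{h(\delta+\eta)t},\qquad N_2=2^{h(2\eta)t},\qquad d=\lceil\eta t\rceil\le2\eta t.$$
Take $\mathcal G'\subseteq\mathcal G$ of size at least $|\mathcal G|/(t+1)$ on which $|G\setminus V|$ is constant.

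Call a subset of $[t]$ *rare* if it has size at most $(\delta+\eta)t$ and is contained in fewer than $|\mathcal G'|/N_1$ members of $\mathcal G'$. There are at most $N_1$ rare sets, so some $L\in\mathcal G'$ contains none. Let $E=L\setminus V$.

For $K\in\mathcal G'$, the sets $E\setminus K$ and $(K\setminus V)\setminus E$ have equal size and together determine $K$. So at most $N_2^2$ members of $\mathcal G'$ miss fewer than $d$ points of $E$. For large $t$, we have $N_2^2\le|\mathcal G'|/(2N_1)$.

Let $P\subseteq E$ have size at most $(1/r+\eta)|E|$. Then $|P|\le(\delta+\eta)t$, and $P$ is not rare. Thus at least $|\mathcal G'|/(2N_1)$ members of $\mathcal G'$ contain $P$ and miss at least $d$ points of $E$. By pigeonhole, there is a $d$-element set $H(P)\subseteq E\setminus P$ for which
$$\mathcal C(P)=\{K\in\mathcal G'\mid P\subseteq K,\ K\cap H(P)=\emptyset\}$$
has size at least $|\mathcal G'|/(2N_1N_2)\ge2^{-\rho t}|\mathcal G|$.

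In particular, $|E|\ge d$, so $E$ is large. Also $|H(P)|\ge\eta|E|$. Apply Proposition 9 with $q=r$. Let $P_j$ be the small set it gives for $j$ and $I=\{j\}$, and put $\mathcal C_j=\mathcal C(P_j)$. The sets $P_j$ cover $E$, we have $x_j\in P_j$, and $x_i\in H(P_j)$ for $i\ne j$. ■

We can now prove the main result. We apply Proposition 11 twice, and use the second application to bring the number of languages to exactly $n$.

**Theorem 12.** *Suppose $n\ge7$ and $2\le m\le n$. Let $k=\lfloor(n+1)/4\rfloor$. Then*
$$C(m,n)\le2h\Big(\frac1{2k^2}\Big).$$

**Proof.** Let $\delta=1/(2k^2)$, $\varepsilon>0$ and $\rho=h(\delta)+\varepsilon$. Suppose $t$ is large and $\mathcal L$ is an $n$-splittable class of at least $2^{(2\rho+\varepsilon)t}$ subsets of $[t]$. We construct the configuration of Proposition 6. Below, a *polynomial loss* means that the size of a class is divided by at most a polynomial in $t$ that depends only on $n$.

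*Step 1: covering $L$.* Apply Proposition 8 to $k$ copies of $\mathcal L$. We obtain $R_1,\dots,R_{k-1}\in\mathcal L$, with union $V_0$, such that at least $|\mathcal L|/k$ members $G$ satisfy $|G\setminus V_0|\le t/k=2k\delta t$. Among these, keep one member for each value of $G\setminus V_0$. By Proposition 7, this is a polynomial loss.

Apply Proposition 11 to the resulting class, with $V=V_0$ and $r=2k$. This gives $L$, points $x_1,\dots,x_{2k}$ and classes $\mathcal C_1,\dots,\mathcal C_{2k}$.

Next apply Proposition 8 to these classes. After renumbering, we have $K_j\in\mathcal C_j$ for $j<2k$, and a subclass $\mathcal G_1\subseteq\mathcal C_{2k}$ of size at least $|\mathcal C_{2k}|/(2k)$, such that
$$\Big|G\setminus\bigcup_{j<2k}K_j\Big|\le\frac t{2k}=k\delta t\qquad\text{for all }G\in\mathcal G_1.\tag{3}$$
Note that (3) does not involve the $R_i$.

*Step 2: removing redundant languages.* For each $G\in\mathcal G_1$, choose an inclusion-minimal $I\subseteq[k-1]$ such that
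$$L\subseteq G\cup\bigcup_{j<2k}K_j\cup\bigcup_{i\in I}R_i.\tag{4}$$
Such a set exists because (4) holds for $I=[k-1]$. By minimality, for each $i\in I$ some point $u_i\in L\cap R_i$ lies in none of the other languages on the right of (4).

There are at most $(t+1)^{k-1}$ possibilities for $I$ together with the points $u_i$. With a polynomial loss, pass to a subclass $\mathcal G_2\subseteq\mathcal G_1$ on which they are the same. Put
$$\mathcal K=\{K_j\mid j<2k\}\cup\{R_i\mid i\in I\}.$$

*Step 3: covering $L'$.* Let $V_1=L\cup\bigcup\mathcal K$ and $r'=n-2k-|I|$. Then
$$r'\ge n+1-3k\ge k\ge2.$$
The set $V_1$ is a union of $n-r'<n$ members of $\mathcal L$. By Proposition 7, keeping one member of $\mathcal G_2$ for each value of $G\setminus V_1$ is a polynomial loss. In total we have lost one factor $2^{\rho t}$ and a polynomial factor, so at least $2^{\rho t}$ members remain. By (3), each has at most $r'\delta t$ points outside $V_1$.

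Proposition 11 now gives $L',K'_1,\dots,K'_{r'}\in\mathcal G_2$ and points $x'_1,\dots,x'_{r'}\in L'\setminus V_1$ with
$$L'\subseteq V_1\cup K'_1\cup\dots\cup K'_{r'},\qquad x'_i\in K'_j\iff i=j.\tag{5}$$
Put $\mathcal K'=\{K'_1,\dots,K'_{r'}\}$.

*Step 4: verification.* Taking $G=L'$ in (4) gives $L\setminus L'\subseteq\bigcup\mathcal K$. By (5), $L'\setminus L\subseteq\bigcup(\mathcal K\cup\mathcal K')$. So condition (i) of Proposition 6 holds.

For (ii), recall that $L'$ and all members of $\mathcal K'$ belong to $\mathcal G_2\subseteq\mathcal C_{2k}$.

- For $j<2k$, the point $x_j\in L\cap K_j$ lies in no other $K_i$, in no $R_i$, and in no member of $\mathcal C_{2k}$.
- For $i\in I$, the point $u_i\in L\cap R_i$ lies in none of the other languages listed in $\mathcal K$, and in no member of $\mathcal G_2$.
- The point $x'_j\in L'\cap K'_j$ lies in no other $K'_i$, and outside $V_1=L\cup\bigcup\mathcal K$.

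Thus (ii) holds, and $\mathcal K\cup\mathcal K'$ consists of $(2k-1)+|I|+r'=n-1$ distinct languages. Condition (iii) holds because $x_{2k}\in L\setminus\bigcup\mathcal K$.

The language $L$ is not in $\mathcal K\cup\mathcal K'$, since it contains $x_{2k}$ and none of the $x'_j$. Among all the chosen languages, only $L'$ contains both $x'_1$ and $x'_2$. So all $n+1$ languages are distinct, and Proposition 6 contradicts splittability.

Hence $C(m,n)\le2h(\delta)+3\varepsilon$ for every $\varepsilon>0$. ■

Since $h(\delta)\sim\delta\log(1/\delta)$ as $\delta\to0$, Proposition 4 and Theorem 12 give the following.

**Corollary 13.** *As $n\to\infty$, uniformly for $2\le m\le n$,*
$$\frac{\log e}{e(n+1)^2}\le C(m,n)\le(32+o(1))\frac{\log n}{n^2}.$$

Learnability passes to subclasses. So the upper bound also limits the number of subsets of $[t]$ in any infinite learnable class. Both bounds also hold for the variant in [11] where each group may contain at most $s$ languages, provided $s<n$, since this forces at least two groups.

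## 4. Languages of a fixed size

In this section every language has exactly $w$ words. Let $F_{m,n}(t,w)$ be the largest size of a class of $w$-element subsets of $[t]$ in $[m,n]\mathbf{MultBc}$. Its degree of growth is
$$D_w(m,n)=\limsup_{t\to\infty}\frac{\log F_{m,n}(t,w)}{\log t}.$$

We need Füredi's intersection semilattice theorem. A *sunflower* with kernel $S$ is a class in which any two distinct members intersect exactly in $S$. If the universe is divided into parts numbered $1,\dots,w$ and $Q\subseteq[w]$, then $L[Q]$ denotes the set of points of $L$ in the parts numbered by $Q$.

**Theorem 14** ([7]). *For every $w$ there is $c_w>0$ with the following property. Every finite class $\mathcal L$ of $w$-element sets has a subclass $\mathcal L^*$ of size at least $c_w|\mathcal L|$, a division of the universe into $w$ parts, and an intersection-closed family $\mathcal J$ of proper subsets of $[w]$, such that for each $L\in\mathcal L^*$:*

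(a) *$L$ has exactly one point in each part;*

(b) *$\{L\cap L'\mid L'\in\mathcal L^*,\ L'\ne L\}=\{L[Q]\mid Q\in\mathcal J\}$;*

(c) *each $L[Q]$ with $Q\in\mathcal J$ is the kernel of a sunflower of $2w+1$ members of $\mathcal L^*$.*

The results of Shangguan and Tamo [18] imply $D_w(n,n)\le\lceil w/\lceil n/2\rceil\rceil$. We show that, up to $o(w)$, the same bound holds for two groups. The idea of covering two overlapping sets comes from their proof, and our lower bound is a variant of theirs. The new ingredient is Proposition 9, which makes both covers irredundant.

**Theorem 15.** *Fix $n\ge3$ and $2\le m\le n$. As $w\to\infty$,*
$$\frac{2w}{n+1}\le D_w(m,n)\le\frac{w}{\lceil n/2\rceil}+o(w).$$
*In particular, if $n$ is odd, then $D_w(m,n)/w\to2/(n+1)$ for every $m\ge2$.*

**Proof.** For the lower bound, put $\theta=2w/(n+1)$. Select each $w$-element subset of $[t]$ independently with probability $ct^{\theta-w}$, where $0<c<1$. The expected number selected is asymptotic to $ct^\theta/w!$. Call a collection of selected sets *bad* if it consists of

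- two sets whose union has size at most $2w-\theta$, or
- $n+1$ sets whose union has size at most $(n-1)w+\theta$, or
- $n+2$ sets whose union has size at most $nw$.

The expected number of collections of $a$ sets with union of size at most $v$ is $O(c^at^{v+a(\theta-w)})$. In all three cases the exponent of $t$ equals $\theta$. For small $c$, deleting a member from each bad collection therefore leaves $\Omega(t^\theta)$ sets in some outcome.

Suppose two different $n$-subclasses of what remains have the same union $U$. Since $|U|\le nw$, together they contain only $n+1$ sets. So they have the form $\mathcal K\cup\{L\}$ and $\mathcal K\cup\{L'\}$, and $U=\bigcup\mathcal K\cup(L\cap L')$. Since $|L\cap L'|<\theta$, these $n+1$ sets form a bad collection, a contradiction. Hence the remaining class is in $[n,n]\mathbf{MultEx}$.

For the upper bound, let $q=\lceil n/2\rceil$ and $0<\eta\le1/4$, and let $w$ be large in terms of $n$ and $\eta$. Let $\mathcal L$ be an $n$-splittable class of $w$-element subsets of $[t]$, and take $\mathcal L^*$ and $\mathcal J$ from Theorem 14. It suffices to show that $|\mathcal L^*|\le t^{(1/q+2\eta)w}$. Suppose otherwise.

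If $P\subseteq[w]$ has size at most $(1/q+2\eta)w$, then two members of $\mathcal L^*$ have the same $L[P]$. So $P$ is contained in a member of $\mathcal J$. Let $\overline P$ be the least such member.

For $|P|\le(1/q+\eta)w$, put $H(P)=[w]\setminus\overline P$. Then $|H(P)|\ge\eta w$. Otherwise some member of $\mathcal J$ would contain $P\cup H(P)$, hence also $\overline P$, and would equal $[w]$.

Apply Proposition 9 with $E=[w]$ and $r=q+1$, and replace each resulting small set $P$ by $\overline P$. For all $j$ and $I$, we obtain $Q(j,I)\in\mathcal J$ that contains $Z_j\cup\bigcup_{i\in I}J_i$, and contains $x_i$ iff $i\in I$. Consider the two lists
$$Q(1,\{1\}),\ \dots,\ Q(q-1,\{q-1\}),\ Q(q,\{q,q+1\})$$
and
$$Q(1,\{1\}),\ \dots,\ Q(q,\{q\}),\ Q(q,\{q+1\}).$$
Each list covers $[w]$, and its $j$th set is the only one containing $x_j$. The lists have the same first set. Denote the first list by $Q_1,\dots,Q_q$. Let $Q'_1,\dots,Q'_{q'}$ be the first list if $n$ is odd, and the second if $n$ is even. Then $(q-1)+(q'-1)=n-1$.

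Choose $L,L'\in\mathcal L^*$ with $L\cap L'=L[Q_1]$. Since $|L\cup L'|\le2w$, Theorem 14(c) provides members $K_2,\dots,K_q,K'_2,\dots,K'_{q'}$ with
$$K_j\cap(L\cup L')=L[Q_j],\qquad K'_j\cap(L\cup L')=L'[Q'_j].$$
Let $\mathcal K$ consist of the $K_j$, and $\mathcal K'$ of the $K'_j$. Together they cover $L\triangle L'$.

Condition (ii) of Proposition 6 is witnessed for $K_j$ by the point of $L$ in part $x_j$, and for $K'_j$ by the point of $L'$ in part $x_j$. The common point of $L$ and $L'$ in part $x_1$ lies in no member of $\mathcal K\cup\mathcal K'$. This gives (iii), and together with (ii) it shows that all $n+1$ languages are distinct. Proposition 6 now contradicts splittability. ■

Our last result shows that the degree can depend on $m\ge2$ when the languages are small. The reason is that ambiguous unions of exactly the required size can then be avoided.

**Theorem 16.** *Suppose $w\ge7$ and $n=3w-5$. Then $D_w(n,n)=1$, whereas $D_w(w-5,n)\ge1+1/(nw)$.*

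**Proof.** Disjoint languages give $D_w(n,n)\ge1$. Conversely, take a class of more than $2t+n$ sets of size $w$. As long as some point lies in exactly one or two members, delete those members. At most $2t$ members are deleted, so at least $n+1$ remain.

Choose two of them, $L$ and $L'$. Every point of $L\cup L'$ lies in a member other than these two. Since $2w\le n-1$, some $n-1$ other members cover $L\cup L'$. Adding either $L$ or $L'$ to them gives two $n$-subclasses with the same union. Hence $F_{n,n}(t,w)\le2t+n$.

For the second assertion, let $g=nw$. We use the standard random construction of a hypergraph without short cycles. Select each $w$-element set with probability $t^{1+1/g-w}$. For $2\le a\le g$, the expected number of collections of $a$ selected sets with union of size at most $a(w-1)$ is $O(t^{a/g})=O(t)$. Deleting a member from each leaves, in some outcome, a class $\mathcal L$ of size $\Omega(t^{1+1/g})$.

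Let $U$ be the union of an $n$-subclass of $\mathcal L$. Consider the incidence graph between the points of $U$ and the members of $\mathcal L$ contained in $U$. It is a forest, since a cycle would give $a\le|U|\le g$ members with at most $a(w-1)$ points in total.

Call a member contained in $U$ *outer* if it has a point of degree one in this graph, and *inner* otherwise. Outer members belong to every $n$-subclass with union $U$, so there are at most $n$ of them. After the points of degree one are removed, every leaf is an outer member, and every inner member still has degree $w$. A forest with three vertices of degree $w$ has at least $3(w-2)+2=n+1$ leaves. So there are at most two inner members.

If only one $n$-subclass has union $U$, the learner outputs grammars for its members. Otherwise there are exactly two such subclasses. Each consists of the $n-1$ outer members and one of the two inner members $L,L'$. Choose at most $2w$ outer members that cover $L\triangle L'$, and put them in one group with the inner member. The union of this group is the same for both subclasses. Put each remaining outer member in a group of its own. This gives at least $n-2w=w-5$ groups, and the conjecture is correct for both subclasses. Thus $\mathcal L\in[w-5,n]\mathbf{MultEx}$. ■

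## 5. Conclusions

In the hierarchy of Jain and Kinber, every additional group reduces the collection of learnable classes. Measured by capacity, almost all of the reduction occurs at the first step: the capacity is $1$ for one group, and $n^{-2+o(1)}$ for every number of groups from $2$ to $n$.

Two gaps remain, and both are already present for $m=n$. One is the factor $\log n$ in Corollary 13. The other is the difference between $2/(n+1)$ and $2/n$ for even $n$ in Theorem 15. It may be possible to compare coarse and complete classification without closing either gap. In particular, we do not know whether $C(2,n)=C(n,n)$ for all $n$, although Theorem 16 shows that the corresponding equality can fail for languages of a fixed size.
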